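# Global Linearization of Control-Affine Systems through Resonant Inputs and Rigidity of Koopman Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal Koopman eigenfunctions of a control-affine system usually become singular at the constant inputs for which the Jacobian is resonant. This paper asks which systems have no such singularity. We consider real-analytic systems whose vector fields share an equilibrium point, together with a set of stabilizing inputs that crosses every stable resonance transversally. Unless the system is planar with one input, we also impose a genericity condition on the Jacobians, which requires at least two inputs. The main result is that the system is linearizable at every input of this set if and only if, in local coordinates independent of the input, it is bilinear up to a time rescaling and a radial term. The linearizations are then global and analytic in the input, and near the equilibrium they are determined by these coordinates and two scalar functions. With one input and three or more states, this rigidity fails for generic Jacobians. Finally, we show that linearizability of the individual vector fields is equivalent to global bilinearization in two cases: when the unstable resonances are crossed as well, and when the Jacobians are symmetric and the decay rates of the drift differ by a factor less than two.

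## I. Introduction

The Koopman operator describes a nonlinear system through its linear action on functions of the state. At a stable nonresonant equilibrium, its principal eigenfunctions linearize the system on the whole basin of attraction [2], [3]. Katayama, Mauroy, and Susuki [1] studied the dependence of this linearization $\psi^u$ on a constant input $u$. They proved continuity in $u$ when the inputs avoid resonance, and asked when $\psi^u$ is independent of $u$, as it must be for a bilinear model.

Their example contains a coincidence. One of its eigenfunctions is
$$x_2+\frac{a+u}{1+u}x_1^2,$$
which has a pole at the resonant input $u=-1$. The pole is removable exactly when $a=1$, and this is exactly when the eigenfunction does not depend on $u$. This suggests the following question. *If a control-affine system is linearizable at every stabilizing input, including the resonant ones, how can its linearization depend on the input?* The hypothesis is automatic at almost every input, and it does not explicitly relate different inputs to each other.

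This paper answers the question for analytic systems, under conditions that involve only the Jacobians at the equilibrium. The inputs must cross all stable resonances, and, except for planar single-input systems, the Jacobians must satisfy a genericity condition. Then one local change of coordinates brings the system to the form
$$\dot z=r(z)A^uz+p^u(z)z,$$
where $A^u$ is the Jacobian, $r$ and $p^u$ are scalar, and $p^u$ is affine in $u$. Conversely, every system of this form is globally linearizable at every stabilizing input (Theorem 1). In dimension three or more, one input does not suffice for this rigidity (Proposition 2). If the unstable resonances are also crossed, then $r$ and $p^u$ can be removed and the bilinearization is global (Theorem 2).

Section II introduces the assumptions and exhibits Jacobians that satisfy them. Sections III and IV present the results on linearization and bilinearization. Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

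### A. Preliminary

*Notations.* Let $n\ge2$. We write $\mathcal P_k$ for the homogeneous polynomials of degree $k$ in $x=(x_1,\dots,x_n)$, and $\mathcal H_k=\mathcal P_k^n$ for the corresponding vector fields. The symbol $O(k)$ denotes terms of degree at least $k$. The Koopman generator of a vector field $X$ is $L_Xf={\rm D}f\cdot X$. A matrix is *derogatory* if it has an eigenspace of dimension at least two. If $M$ is not derogatory, then $x,Mx,\dots,M^{n-1}x$ are linearly independent for generic $x$.

*Resonances.* For a matrix $M$ with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$, let ${\rm ad}_Mh={\rm D}h\cdot Mx-Mh$. Its eigenvalues on $\mathcal H_k$ are $m\cdot\lambda-\lambda_j$, where $m\in\mathbb N_{\ge0}^n$ and $|m|=k$. Its determinant is therefore $\Delta_k=\Sigma_kT_k^n$, where
$$\Sigma_k(M)=\prod_{j}\ \prod_{|m|=k,\ m_j=0}(m\cdot\lambda-\lambda_j),\qquad T_k(M)=\prod_{|m|=k-1}m\cdot\lambda .$$
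These are polynomials in the entries of $M$. The matrix is *nonresonant* if $\Delta_k(M)\ne0$ for all $k\ge2$. A Hurwitz matrix has $T_k\neq0$, so we call the zeros of $\Sigma_k$ the *stable resonances*. For scalar $p$,
$$ {\rm ad}_M(p\,M^ix)=({\rm D}p\cdot Mx)\,M^ix, \tag{1}$$
and $p\mapsto {\rm D}p\cdot Mx$ has determinant $T_k(M)$ on $\mathcal P_{k-1}$.

*Linearizations.* A *linearization* of $X=Mx+O(2)$ is a map $\psi=x+O(2)$ with $L_X\psi=M\psi$. It is *formal* if it is a formal power series. Any $C^\infty$ linearization yields a formal one. We use the following standard facts.

- **(F1)** If $X$ is analytic and $M$ or $-M$ is Hurwitz and nonresonant, the formal linearization exists, is unique, and converges (Poincaré; see [4]).
- **(F2)** If $M$ is Hurwitz and $S_t$ is the flow, the formula $\psi={\rm e}^{-tM}\psi\circ S_t$ extends a local analytic linearization to an analytic diffeomorphism from the basin of attraction onto its image [2], [3]. We call this extension *global*.
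- **(F3)** If $\mathfrak p$ is an associated prime of a finitely generated module $N$ over a complex polynomial ring, the projective dimension of $N_{\mathfrak p}$ equals the height of $\mathfrak p$ (Auslander–Buchsbaum [5]).
- **(F4)** Formal power series are faithfully flat over convergent series, and over the rational functions regular at the base point [5]. Three consequences are used. A formal solution of a homogeneous linear system with convergent coefficients can be replaced by a convergent solution with the same constant terms. A formal quotient of convergent series converges. A rational function that is holomorphic near a point is regular there.

## II. Resonances of the Parameterized System

Consider the system
$$\dot x=F^u(x):=F(x)+\sum_{i=1}^du_iG_i(x),\qquad x\in\mathbb X, \tag{2}$$
on an open set $\mathbb X\subset\mathbb R^n$ containing the origin. The following is assumed throughout.

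**Assumption 1.** The fields $F,G_1,\dots,G_d$ are real analytic and vanish at the origin, and $A={\rm D}F(0)$ is Hurwitz.

Put $B_i={\rm D}G_i(0)$ and $A^u=A+\sum_iu_iB_i$. Let $\mathbb U_{\rm s}$ be the set of *stabilizing* inputs, for which $A^u$ is Hurwitz, and let $\mathbb B^u$ be the basin of the origin for $F^u$. We also use homogeneous parameters $v=(v_0,\dots,v_d)$:
$$X_v=v_0F+\sum_{i=1}^d v_iG_i,\qquad A_v=v_0A+\sum_{i=1}^d v_iB_i .$$

**Definition 1.** A point $v\in\mathbb R^{d+1}$ is *$k$-transversal* if $A_v$ has $n$ distinct real eigenvalues and every function $m\cdot\lambda-\lambda_j$ with $|m|=k$ that vanishes at $v$ has nonzero differential there.

Fix an open set $\mathbb U\subset\mathbb U_{\rm s}$ of test inputs. The next assumption says that $\mathbb U$ crosses every stable resonance.

**Assumption 2.** For every $k\ge2$, the polynomial $v\mapsto\Sigma_k(A_v)$ is nonzero, and each of its irreducible factors over $\mathbb C$ vanishes at a $k$-transversal point $(1,u)$ with $u\in\mathbb U$.

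Let $\mathbb D=\{v\in\mathbb C^{d+1}\mid A_v\text{ is derogatory}\}$.

**Assumption 3.** Each irreducible component of $\mathbb D$ either has codimension at least three, or has codimension two and lies in none of the sets $\{\Delta_k(A_v)=0\}$, $k\ge2$.

Since $0\in\mathbb D$, Assumption 3 forces $d\ge2$. For $d\ge2$ it is generic, because derogatory matrices form an algebraic set of codimension three [6].

Assumption 2 is a real restriction, since the inputs must separate the time scales without bound. The following proposition shows that it can be met in every dimension by one high-gain input, with the other inputs arbitrarily small.

**Proposition 1.**

(a) *Let $n=2$ and $d=1$. Suppose that $\mathbb U$ is an interval on which $({\rm tr}A^u)^2/\det A^u$ takes a value below $9/2$ and tends to $\infty$ at both ends. Then Assumption 2 holds.*

(b) *Let $d\ge3$ and $B_1=-e_ne_n^\top$. Consider the open set of real matrices whose Gershgorin discs are pairwise disjoint and lie in $\{|\zeta+3/2|<1/2\}$, the $n$-th disc being the leftmost. For almost every $A$ in this set, and then for almost every $B_2,\dots,B_d$, the following hold:*

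- *Assumption 3;*
- *Assumption 2, for every open $\mathbb U\subset\mathbb U_{\rm s}$ containing the half-line $\{(t,0,\dots,0)\mid t\ge0\}$, which lies in $\mathbb U_{\rm s}$;*
- *condition (a) of Theorem 2 below, for every open $\mathbb V$ containing the line $\{(1,t,0,\dots,0)\mid t\in\mathbb R\}$.*

(c) *Let $d\ge2$. Let $A={\rm diag}(a_1,\dots,a_n)$, where $-1>a_1>\dots>a_n>-2$ are linearly independent over $\mathbb Q$, and let $B_1=\sum_{i<n}e_ie_{i+1}^\top-e_ne_n^\top$. Then the conclusions of (b) hold for almost every $B_2,\dots,B_d$.*

*Proof.* See Appendix A. ∎

## III. Koopman Eigenfunctions at Resonant Inputs

### A. Global Linearization Result

**Theorem 1.** *Consider (2) under Assumptions 1 and 2. Suppose that Assumption 3 holds or that $(n,d)=(2,1)$. Then the following are equivalent.*

(i) *For every $u\in\mathbb U$, the field $F^u$ has a formal linearization.*

(ii) *For every $u\in\mathbb U_{\rm s}$, the field $F^u$ has a global linearization $\psi^u$, and these can be chosen analytic in $(x,u)$ on $\{(x,u)\mid u\in\mathbb U_{\rm s},\ x\in\mathbb B^u\}$.*

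(iii) *Near the origin there are analytic coordinates $z=\psi(x)=x+O(2)$ and analytic scalar functions $r,p_0,\dots,p_d$, all independent of $u$, with $r(0)=1$ and $p_i(0)=0$, in which (2) reads*
$$\dot z=r(z)A^uz+p^u(z)z,\qquad p^u=p_0+\sum_{i=1}^d u_ip_i . \tag{3}$$

*In this case one can take, near the origin,*
$$\psi^u=\exp\big(a^uI+b^uA^u\big)\psi, \tag{4}$$
*where the scalar functions $a^u,b^u$ vanish at the origin and solve $L_{F^u}a^u=-p^u\circ\psi$ and $L_{F^u}b^u=1-r\circ\psi$.*

*Proof.* See Appendix B. ∎

If $wA^u=\lambda w$ for a row vector $w$, then (4) gives the principal Koopman eigenfunction
$$\phi^u_\lambda={\rm e}^{a^u+\lambda b^u}\,w\psi .$$
Thus, whatever the dimension, the input acts on the eigenfunctions only through the eigendata of $A^u$ and two scalar functions. Moreover, $\psi^{-1}$ maps every invariant subspace of every $A^u$ to an invariant manifold of $F^u$. One chart therefore flattens these manifolds for all inputs at once.

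**Remark 1.** Unlike $\psi^u$, the form (3) can be used with a time-dependent input. Its solutions are $z(t)=\sigma(t)y(t)$, where $\dot\sigma=p^{u(t)}(z(t))\sigma$ and $\dot y=r(z(t))A^{u(t)}y$. Hence the direction of $z$ follows the bilinear system after a change of time. We do not claim that $\psi$ extends beyond a neighborhood of the origin.

The proof has the following mechanism. By (1), terms of the form $p(x)A_v^ix$ never obstruct linearization at a stabilizing input. Modulo these terms, the solution of the homological equation has no poles in $v$. An argument of Hartogs type, which needs $d\ge2$, shows that it is represented by a constant. Since the system is linear in $v$, only the terms with $i=0,1$ can remain.

### B. The Single-Input Case

For $n\ge3$, no choice of test inputs gives the same conclusion with one input.

**Proposition 2.** *Let $n\ge3$ and $d=1$. Let $A$ be Hurwitz, and suppose that $\mathbb D=\{0\}$ and $\Delta_2(A_v)\not\equiv0$, as is the case for generic $(A,B_1)$. Then there is an analytic system (2) near the origin, with these Jacobians, that satisfies (ii) but not (iii).*

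*Proof.* See Appendix C. ∎

*Related Work.* Theorem 4 of [1] treats finitely smooth families and assumes nonresonance throughout the parameter set. King et al. [7] show that resonances accumulate near bifurcations and that low-order coefficients of invariant manifolds persist across them. Kogelbauer and de la Llave [8] construct finitely smooth linearizations at a fixed resonance by means of logarithmic terms. Rousseau [9] explains how resonant nodes in the unfolding of a saddle-node reflect its analytic invariants. Theorem 1 instead classifies the families in which all the obstructions vanish. We know of no earlier classification of this kind.

The idea of removing poles to force independence of a parameter comes from the Motzkin–Taussky theorem [10], which says that a complex pencil of diagonalizable matrices is commutative, and from its proof in [11, Chap. II]. Our convergence proof uses Euler-type vector fields, as in [12]. In the plane it uses Bernstein's inequality for polynomial families, an idea found in [13].

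## IV. Bilinearization of Control-Affine Systems

### A. Motivation

Stabilizing inputs never meet the zeros of $T_k$, and this is why $r$ and $p^u$ survive in (3). We now test the system at those resonances too. A *global bilinearization* is an analytic diffeomorphism $\psi=x+O(2)$ from $\mathbb B^0$ onto its image such that $z=\psi(x)$ satisfies
$$\dot z=Az+\sum_{i=1}^du_iB_iz .$$

### B. Global Bilinearization Result

**Theorem 2.** *Consider (2) under Assumption 1, and let $\mathbb V\subset\mathbb R^{d+1}$ be open. Suppose that one of the following holds.*

(a) *For every $k\ge2$, the polynomial $\Delta_k(A_v)$ is nonzero, and each of its irreducible factors over $\mathbb C$ vanishes at a $k$-transversal point of $\mathbb V$.*

(b) *The matrices $A,B_1,\dots,B_d$ are symmetric, $2\lambda_{\max}(A)<\lambda_{\min}(A)$, and $\mathbb V=\mathbb R^{d+1}$.*

*Then (2) has a global bilinearization if and only if $X_v$ has a formal linearization for every $v\in\mathbb V$.*

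*Proof.* See Appendix D. ∎

For the Jacobians of Proposition 1(b) and (c), it is enough to test the constant inputs near the $u_1$-axis. Case (b) of Theorem 2 needs no genericity and allows a single input.

*Related Work.* Earlier criteria use a Koopman invariant subspace [14], [15], or the Lie algebra generated by the vector fields [1], [16], [17]. Those of [14], [15], [17] also allow lifts to higher dimension, which we do not consider. Theorem 2 examines one autonomous field at a time and involves no brackets. It does not use [1, Theorem 5], which needs a further hypothesis, as the last example below shows.

## V. Examples

The first two examples have $A^u={\rm diag}(-1,-1+u)$ and $\mathbb U=(-\infty,1)$, so Proposition 1(a) applies.

*1) The example of [1].* Let $\dot x_1=-x_1$ and $\dot x_2=(-1+u)x_2+(a+u)x_1^2$. At $u=-1$ the resonant term is $(a-1)x_1^2$, so (i) requires $a=1$. In that case (3) holds with $\psi=(x_1,x_2+x_1^2)$, $r=1$, and $p^u=0$.

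*2) A radial term that cannot be removed.* Let $\dot x=A^ux+ux_1x$. Then $\psi^u=x/(1-ux_1)$ is a global linearization for every $u<1$. The system is not bilinearizable, because $G_1=(x_1^2,x_2+x_1x_2)$ has an isolated zero, whereas $B_1x$ vanishes on a line.

*3) A spectral hypothesis is needed in Theorem 2.* Let $F=-x$ and $G_1=(0,x_1+x_1^2)$. The field $X_v$ is nonresonant if $v_0\neq0$, and $G_1$ is linearized by $(x_1+x_1^2,x_2)$. Yet the only linearization of $F$ is the identity, which does not linearize $G_1$.

*4) The Lie-algebraic condition.* Let $F=(-3x_1,-2x_2)$ and $G_1=(x_2^2,x_1)$. Then $[F,G_1]=-G_1$, and the linear parts satisfy the same relation, so the two Lie algebras are isomorphic. The eigenvalues $-3,-2$ are nonresonant and satisfy the 2-spectral spread condition of [1]. Still, $G_1$ has an isolated zero while $B_1x$ vanishes on a line, so no bilinearizing diffeomorphism exists. The hypotheses of [1, Theorem 5] do not exclude the relation $2\lambda_1-\lambda_2=2\lambda_2$ that occurs here.

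## VI. Conclusion

Under conditions on the Jacobians, we determined the analytic control-affine systems whose linearization survives all stable resonances. They are locally bilinear up to a time rescaling and a radial term. Crossing the unstable resonances as well yields a criterion for global bilinearization. We leave open the classification for one input in dimension at least three, and the maximal domain of the coordinates in (3).

## Appendix: Collection of Proofs

### A. Proof of Proposition 1

(a) Here $\Sigma_k=(k+1)^2\det A^u-k({\rm tr}A^u)^2$ has degree at most two in $u$. Since $(k+1)^2/k\ge9/2$, it is positive somewhere in $\mathbb U$ and negative near both ends. It therefore has two simple roots in $\mathbb U$. At these roots $({\rm tr}A^u)^2>4\det A^u$, so the eigenvalues are real and distinct, and the roots are $k$-transversal.

(b), (c) Call $c=m-e_j$, with $|m|=k$, a *type of order $k$*, and call it *stable* if it has a negative entry. Its entries sum to $k-1$, so distinct types of the same order are not proportional. Let $R_c(M)$ be the product of $c'\cdot\lambda(M)$ over the distinct permutations $c'$ of $c$. Then $\Delta_k$ is a product of powers of the $R_c$, and $\Sigma_k$ is the product of those with $c$ stable.

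Each $R_c$ is irreducible. Its zero set consists of the conjugates of the upper triangular matrices whose diagonal is annihilated by $c$, so this set is irreducible. Its restriction to diagonal matrices is squarefree, so it is not a proper power.

*Step 1: crossings.* We find a real simple root $t$ of $R_c(A+tB_1)$ such that $(1,t,0,\dots,0)$ is $k$-transversal, with $t>0$ if $c$ is stable. Permute $c$ so that $c_n=-1$ if it is stable, and $c_n>0$ otherwise.

In case (c), the eigenvalues are $a_1,\dots,a_{n-1},a_n-t$, which are negative for $t\ge0$. Take $t=c\cdot a/c_n$. If $c$ is stable, then $t=a_n-m\cdot a>0$. At this $t$, every rational relation among the eigenvalues is a multiple of $c$. Hence the eigenvalues are distinct, and no other type of order $k$ vanishes.

In case (b), the discs of $A+tB_1$ are disjoint for $t\ge0$ and for $t\le-1$, so the eigenvalues are real and distinct there. They are negative for $t\ge0$ and for $t=-1$. If $c$ is stable, $c\cdot\lambda$ is negative at $t=0$ and tends to $+\infty$ as $t\to+\infty$. Otherwise it is negative at $t=-1$ and tends to $+\infty$ as $t\to-\infty$. This gives a root.

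The distinct polynomials $R_c(A+tB_1)$ of order $k$ are irreducible and non-proportional in the variables $(A,t)$. Their discriminants and pairwise resultants in $t$ are thus nonzero polynomials in $A$. For almost every $A$, all their roots are simple and none is shared, so the root just found is $k$-transversal.

*Step 2: irreducibility.* Treat the entries $\beta$ of $B_2,\dots,B_d$ as indeterminates. Once $v_2$ is inverted, the substitution $B_2\mapsto A_v$ is an automorphism of the polynomial ring in $(v,\beta)$. By Step 1, $v_2$ does not divide $R_c(A_v)$. Hence $R_c(A_v)$ is irreducible in $\mathbb C[v,\beta]$, and so it is irreducible over $K=\mathbb C(\beta)$.

If it split over the algebraic closure of $K$, its factors would be conjugate. They would all vanish at the $K$-rational zero of Step 1, contradicting the simplicity of that zero. So it is absolutely irreducible. The Bertini–Noether theorem [18] states that an absolutely irreducible polynomial remains so when its parameters are specialized outside a proper algebraic set.

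There are countably many types. Hence, for almost every real $\beta$, all the $R_c(A_v)$ are irreducible over $\mathbb C$. Together with Step 1, this proves Assumption 2 and condition (a) of Theorem 2.

*Step 3: the set $\mathbb D$.* If $(v_2,\dots,v_d)\ne0$, the map $\beta\mapsto A_v$ is an affine surjection. The pairs $(v,\beta)$ in this region with $A_v$ derogatory therefore have codimension three. For generic $\beta$, the corresponding part of $\mathbb D$ has codimension at least three.

The rest of $\mathbb D$ lies in the plane $v_2=\dots=v_d=0$. In case (b) it has dimension at most one, because $A$ has distinct eigenvalues, and $d\ge3$. In case (c) it is $\{0\}$, because for $v_1\neq0$ the matrix is bidiagonal with nonzero superdiagonal. In both cases its codimension is at least three. ∎

### B. Proof of Theorem 1

We begin with five lemmas.

**Lemma 1.** *Let $M$ be Hurwitz and let $X=Mz+\sum_i\nu_i(z)M^iz$, a finite sum with scalar $\nu_i$ and $\nu_i(0)=0$. Then $X$ has the linearization $\exp(\sum_i\theta_iM^i)z$, where $L_X\theta_i=-\nu_i$ and $\theta_i(0)=0$. This holds for formal series, and for analytic germs depending analytically on parameters.*

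*Proof.* The equations for $\theta_i$ have unique formal solutions, because $T_k(M)\ne0$ for all $k$. In the analytic case, $\theta_i=\int_0^\infty\nu_i\circ S_t\,dt$. This integral converges uniformly on a complex neighborhood of the origin and of any given parameter value. Put $\Theta=\sum\theta_iM^i$ and $N=\sum\nu_iM^i$. All these matrices commute, so
$$L_X({\rm e}^\Theta z)={\rm e}^\Theta(-N+M+N)z=M{\rm e}^\Theta z .\qquad∎$$

**Lemma 2.** *Let $X=Mx+f+O(k+1)$ with $f\in\mathcal H_k$ and $k\ge2$. If $X$ has a formal linearization, then $f\in{\rm Im}\,{\rm ad}_M$.*

*Proof.* The terms of degree $k$ in $L_X\psi=M\psi$ give ${\rm ad}_M\psi_k+f=0$, where $\psi_k$ is the part of $\psi$ of degree $k$. ∎

We also use the following elementary fact. For $h\in\mathcal H_k$, the change of coordinates $x\mapsto x-h(x)$ replaces $X=Mx+O(2)$ by $X-{\rm ad}_Mh+O(k+1)$.

**Lemma 3.** *Let $f_v\in\mathcal H_k$ be real and linear in $v$, let $\Delta_k(A_v)\not\equiv0$, and let $v_*$ be $k$-transversal. Suppose that $f_v\in{\rm Im}\,{\rm ad}_{A_v}$ for all real $v$ near $v_*$. Then there is a polynomial $s$ with $s(v_*)\ne0$ such that $s(v)\,{\rm ad}_{A_v}^{-1}f_v$ is polynomial in $v$.*

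*Proof.* Diagonalize $A_v$ by a real-analytic change of basis near $v_*$. In the resulting monomial basis, ${\rm ad}_{A_v}$ is diagonal with entries $\delta=m\cdot\lambda-\lambda_j$. The matching coefficient of $f_v$ vanishes on the real zeros of $\delta$. If $\delta(v_*)=0$, then $\delta$ can be taken as a local coordinate, so it divides that coefficient. Thus the rational map ${\rm ad}_{A_v}^{-1}f_v$ is analytic near $v_*$, and (F4) applies. ∎

Fix $k\ge2$. Put $S=\mathbb C[v]$ and $H=S\otimes\mathcal H_k$, and let $L={\rm ad}_{A_v}$ act on $H$. Define
$$J:(S\otimes\mathcal P_{k-1})^n\to H,\qquad J(q_0,\dots,q_{n-1})=\sum_iq_iA_v^ix,$$
and let $Q=H/{\rm Im}\,J$. By (1), $L$ acts on $Q$.

**Lemma 4.** *Suppose that $\mathbb D$ has codimension at least two and that $\Delta_k(A_v)\not\equiv0$. Then $Q$ has projective dimension at most one, and $L$ is injective on $Q$. If the zero set of a prime $\mathfrak p$ is not contained in $\mathbb D$, then $Q_{\mathfrak p}$ is free and $L$ has determinant $\Sigma_k(A_v)$ on it.*

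*Proof.* The map $J$ is injective at each point $v\notin\mathbb D$. Hence $J$ is injective over $S$, which bounds the projective dimension. For $\mathfrak p$ as stated, some maximal minor of $J$ lies outside $\mathfrak p$, so $Q_{\mathfrak p}$ is free. By (1), the determinant of $L$ on it is $\Delta_k/T_k^n=\Sigma_k$.

By (F3), an associated prime $\mathfrak p$ of $Q$ has height at most one. Then $Q_{\mathfrak p}$ is free, and (F3) gives $\mathfrak p=0$. So $Q$ is torsion-free. Since $\Sigma_k(A_v)\not\equiv0$, the map $L$ is injective on $Q$. ∎

**Lemma 5.** *Assume the hypotheses of Theorem 1. Let $f_v\in\mathcal H_k$ be real and linear in $v$, with $f_{(1,u)}\in{\rm Im}\,{\rm ad}_{A^u}$ for all $u\in\mathbb U$. Then*
$$f_v={\rm ad}_{A_v}h+q_v(x)\,x+\rho(x)A_vx, \tag{5}$$
*where $h\in\mathcal H_k$ and $\rho\in\mathcal P_{k-1}$ are independent of $v$, and $q_v\in\mathcal P_{k-1}$ is linear in $v$. All three can be taken real.*

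*Proof.* It suffices to solve (5) over $\mathbb C$ and take real parts. By homogeneity, the hypothesis on $f_v$ holds on the open cone over $\mathbb U$. Also $\Delta_k(A_v)\not\equiv0$, by Assumptions 1 and 2.

*Case 1: Assumption 3 holds.* Let $C=Q/LQ$. By Lemma 4, the sequence
$$0\to Q\xrightarrow{\,L\,}Q\to C\to0$$
is exact, so $C$ has projective dimension at most two. Also, $\Delta_k(A_v)$ annihilates $C$. By (F3), an associated prime $\mathfrak p$ of $C$ has height one or two, and it contains $\Delta_k(A_v)$.

Suppose that the height is two. By Assumption 3, the zero set of $\mathfrak p$ is not contained in $\mathbb D$. So $Q_{\mathfrak p}$ is free and $C_{\mathfrak p}$ has projective dimension at most one, contradicting (F3). Hence $\mathfrak p=(\pi)$ for an irreducible polynomial $\pi$. Since $C_{\mathfrak p}\ne0$, Lemma 4 shows that $\pi$ divides $\Sigma_k(A_v)$.

If the class of $f$ in $C$ were nonzero, its annihilator would lie in such a prime $(\pi)$. By Assumption 2, $\pi$ vanishes at a $k$-transversal point $v_*=(1,u_*)$ with $u_*\in\mathbb U$. Lemma 3 gives an element $s$ of the annihilator with $s(v_*)\ne0$, which is a contradiction.

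Therefore $f=Lh+\sum_iq_iA_v^ix$, with $h$ and $q_i$ polynomial in $v$. The part of this identity of degree one in $v$ is (5).

*Case 2: $(n,d)=(2,1)$.* The binary quadratic form $\Sigma_k(A_v)$ has factors $k\lambda_1-\lambda_2$ and $k\lambda_2-\lambda_1$, which cannot both vanish at a Hurwitz matrix. By Assumption 2, it has two distinct simple roots $v',v''$ over $\mathbb U$. At each of them ${\rm ad}_{A_v}$ has corank one.

Let $W$ be the space of linear maps $v\mapsto f_v$ with $f_v\in{\rm Im}\,{\rm ad}_{A_v}$ at $v'$ and $v''$. Since $\dim\mathcal H_k=2k+2$, we have $\dim W=4k+2$. By (1), the right side of (5) defines a linear map into $W$ from the space of triples $(h,q,\rho)$, which has dimension $5k+2$. It remains to show that its kernel has dimension at most $k$.

Take a triple in the kernel. It is determined by $h$, because $x$ and $A_vx$ are generically independent. For generic $v$, (1) shows that $h$ is a polynomial combination of $x$ and $A_vx$, so $h$ is tangent to the eigenlines of $A_v$. There are two possibilities.

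- Infinitely many eigenlines occur. Then $\det(x,h)\equiv0$.
- All $A_v$ are diagonal in one basis. They span the diagonal matrices, because $\Sigma_k(A_v)$ has two distinct roots. At the point where $A_v=I$, we get $(k-1)h=-(q_v+\rho)x$.

In both cases $h\in\mathcal P_{k-1}\,x$, a space of dimension $k$. ∎

We now prove the theorem. Lemma 1 and (F2) give (iii)⇒(ii) and formula (4). The implication (ii)⇒(i) is immediate. Assume (i).

*Step 1: the formal normal form.* Suppose that, after a polynomial change of coordinates independent of $v$,
$$X_v=Y_v+f_v+O(k+1),\qquad Y_v=r\,A_vx+p_v\,x .$$
Here $f_v\in\mathcal H_k$ and $p_v$ are linear in $v$, and $r,p_v$ are polynomials with $r(0)=1$ and $p_v(0)=0$. This holds for $k=2$ with $r=1$ and $p_v=0$.

For $v=(1,u)$ with $u\in\mathbb U$, Lemma 1 gives a linearization of $Y_v$. It transforms $X_v$ into $A_vx+f_v+O(k+1)$. By (i) and Lemma 2, $f_v\in{\rm Im}\,{\rm ad}_{A_v}$, so Lemma 5 applies. The change $x\mapsto x-h$ gives the same form for $k+1$, with $r+\rho$ and $p_v+q_v$ in place of $r$ and $p_v$.

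In the limit, we obtain formal coordinates $z=\hat\psi(x)$ in which (3) holds with formal $r$ and $p_i$.

*Step 2: reduction of the convergence problem.* Replacing $\hat\psi$ by ${\rm e}^{a}\hat\psi$, for a formal scalar $a$ with $a(0)=0$, preserves the form (3). It only adds $L_{X_v}a$ to $p_v$. It suffices to make $\hat\psi$ convergent by such a replacement. Indeed, the identity $X_v\wedge z=r\,A_vz\wedge z$ and (F4) then give the convergence of $r$, and that of $p_v$ follows.

Define the formal field $\hat E$ by $L_{\hat E}\hat\psi=\hat\psi$. We claim the following.

($*$) *It suffices to find a convergent field $Y=x+O(2)$ that is a formal scalar multiple of $\hat E$.*

Indeed, Lemma 1 applied to $-Y$ in the coordinates $z$ gives a linearization of $Y$ of the form ${\rm e}^a\hat\psi$. It converges by (F1).

Choose a connected open set $\mathbb U'\subset\mathbb U$ on which $A^u$ is nonresonant with distinct real eigenvalues. Such a set exists near any point given by Assumption 2, where only finitely many $\Delta_k$ can vanish and none vanishes identically. For $u\in\mathbb U'$, Lemma 1 and (F1) show that
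$$\psi^u=\exp(a^uI+b^uA^u)\hat\psi \tag{6}$$
is convergent, although $a^u$ and $b^u$ are so far only formal.

*Step 3: convergence for $n\ge3$.* Fix $u\in\mathbb U'$. We first find $u'\in\mathbb U'$ such that $z,A^uz,A^{u'}z$ are generically independent.

Use an eigenbasis of $A^u$, and suppose that $z\wedge A^uz\wedge Bz\equiv0$ for a matrix $B$. The minor with rows $i,j,l$ shows that $z_l$ divides $(Bz)_l$, so $B$ is diagonal. Evaluating at $z=(1,\dots,1)^\top$ then gives $B\in{\rm span}\{I,A^u\}$. If this held for all $B=A^{u'}$, every $A_v$ would lie in this span. The scalar matrices $A_v$ would then give a hyperplane in $\mathbb D$, contrary to Assumption 3. So $u'$ exists.

Define the convergent field $E_u$ by $L_{E_u}\psi^u=\psi^u$, and the formal field $Z_u$ by $L_{Z_u}\hat\psi=A^u\hat\psi$. Differentiating (6) along $\hat E$ gives
$$\hat E=(1+L_{\hat E}a^u)E_u+(L_{\hat E}b^u)F^u . \tag{7}$$
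Since $F^u=rZ_u+p^u\hat E$, both $F^u$ and $E_u$ are formal combinations of $\hat E$ and $Z_u$. The same holds for $u'$.

By (7), the linear equation
$$\alpha E_u+\beta F^u=\alpha'E_{u'}+\beta'F^{u'}$$
has a formal solution $(\alpha,\beta,\alpha',\beta')$ with constant terms $(1,0,1,0)$. By (F4), it has a convergent solution with the same constant terms. The common value $Y=x+O(2)$ of the two sides is convergent. It is a combination of $\hat E$ and $Z_u$, and also of $\hat E$ and $Z_{u'}$. These three fields are independent, so $Y$ is a multiple of $\hat E$, and ($*$) applies.

*Step 4: convergence for $n=2$.* Suppose first that the left eigenlines of $A^u$ are constant on $\mathbb U'$. Then all $A_v$ are diagonal in one real basis. The ratio of their eigenvalues is not constant, by Assumption 2, so $A_v=I$ for some real $v$. For this $v$ we have $X_v=(r+p_v)\hat E$, and ($*$) applies.

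Otherwise, after a linear change of coordinates, the left eigenvectors that occur on $\mathbb U'$ include $(1,0)$ and all $(-t,1)$ with $t$ in an interval. For each such vector $w$, (6) shows that $w\hat\psi$ is a formal unit times the convergent series $w\psi^u$. Take the convergent series for $w=(1,0)$ as the coordinate $x_1$, and divide $\hat\psi$ by the corresponding unit. Then $\hat\psi=(x_1,\hat\psi_2)$, with inverse $(z_1,g(z_1,z_2))$.

The equation $\hat\psi_2-tx_1=0$ has the unique formal solution $x_2=g(x_1,tx_1)$. For $t$ in the interval, this equation is equivalent to a convergent one, so the solution converges by the implicit function theorem.

Write $g=\sum_kg_k$ with $g_k\in\mathcal P_k$. By Baire's theorem, there are a constant $N$ and a subinterval on which $|g_k(1,t)|\le N^k$ for all $k$. By Bernstein's inequality, a polynomial of degree at most $k$ that is bounded by one on a fixed interval has coefficients bounded by $C^k$, with $C$ depending only on the interval. Hence $g$ converges, and so does $\hat\psi$. This proves (iii). ∎

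### C. Proof of Proposition 2

The construction uses a Lax equation with spectral parameter, of the kind introduced by Manakov [19]. Write $B=B_1$. Define matrices $\Omega(t)$ and $\Gamma(t,u)$ by
$$\partial_t\Omega=\Omega^2A-A\Omega^2,\quad\Omega(0)=B,\qquad\partial_t\Gamma=u\Omega^2\Gamma,\quad\Gamma(0,u)=I .$$
The matrix $M=A+u\Omega$ satisfies $\partial_tM=u\Omega^2M-Mu\Omega^2$, so $M=\Gamma A^u\Gamma^{-1}$. Substitute $t=x_1$ and set
$$F^u=Mx+u\gamma_0\Omega^2x-\gamma_1\big(A^2+u(A\Omega+\Omega A)\big)x .$$
The scalar functions $\gamma_0,\gamma_1$ are defined by requiring that the first component of $F^u$ equal $\gamma_0+u\gamma_1$ for all $u$. This is a linear system for $(\gamma_0,\gamma_1)$ whose matrix is the identity at $x=0$. It has an analytic solution, with $\gamma_0=O(1)$ and $\gamma_1=(Bx)_1+O(2)$. Thus $F^u$ is affine in $u$, has Jacobian $A^u$, and satisfies
$$F^u=Mx+\dot x_1\,u\Omega^2x-\gamma_1M^2x .$$
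In the coordinates $y=\Gamma(x_1,u)^{-1}x$, this becomes
$$\dot y=A^uy-\gamma_1(A^u)^2y .$$
Lemma 1 and (F2) now give (ii).

Since $y=x-ux_1B^2x+O(3)$, the quadratic part of $F^u$ is
$${\rm ad}_{A^u}(ux_1B^2x)-(Bx)_1(A^u)^2x .$$
If (iii) held, this would also be of the form (5) with $v=(1,u)$. Homogenizing, and using $n\ge3$, we would get $L\xi\in{\rm Im}\,J$ for $\xi=v_1x_1B^2x-v_0h$.

By Lemma 4, $\xi\in{\rm Im}\,J$. Since $\xi$ has degree one in $v$, it equals $q_vx+\rho A_vx$ for some $q_v$ and $\rho$. At $v=(0,1)$, this makes $x,Bx,B^2x$ dependent for all $x$. That is impossible, because $B$ is not derogatory. ∎

### D. Proof of Theorem 2

Necessity is clear. For sufficiency, we first construct a local analytic $\psi$ that linearizes every $X_v$.

(a) Suppose that $X_v=A_vx+f_v+O(k+1)$, with $f_v\in\mathcal H_k$, after a change of coordinates independent of $v$. The rational map $h={\rm ad}_{A_v}^{-1}f_v$ is homogeneous of degree zero in $v$, and its reduced denominator divides $\Delta_k(A_v)$. By Lemmas 2 and 3, no irreducible factor of $\Delta_k(A_v)$ divides this denominator. So $h$ is a polynomial of degree zero, that is, a constant. The change $x\mapsto x-h$ removes $f_v$.

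Induction gives a formal $\psi$ that linearizes all $X_v$. Some $A_v$ near $A$ is Hurwitz and nonresonant, so $\psi$ converges by (F1).

(b) For $|m|\ge2$, the eigenvalues of $A$ satisfy
$$m\cdot\lambda-\lambda_j\le2\lambda_{\max}-\lambda_{\min}<0 .$$
By (F1), we may use analytic coordinates in which $F=Ax$. Suppose that $G_i=B_ix+g+O(k+1)$ with $g\in\mathcal H_k$.

Give $\mathcal H_k$ the inner product in which the fields $x^me_j$ are orthogonal with squared norm $m!$. Then ${\rm ad}_M$ has adjoint ${\rm ad}_{M^\top}$. Hence ${\rm ad}_A$ is negative definite, and $T={\rm ad}_A^{-1}{\rm ad}_{B_i}$ is self-adjoint for the inner product $-\langle{\rm ad}_A\,\cdot\,,\cdot\rangle$.

Lemma 2 applied to $sF+G_i$ gives ${\rm ad}_A^{-1}g\in{\rm Im}(T+s)$ for every real $s$. This vector is therefore orthogonal to every eigenspace of $T$, so $g=0$. By induction, each $G_i$ is linear in these coordinates.

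In both cases, extend $\psi$ to $\mathbb B^0$ along the flow of $F$ by (F2). The analytic identities $L_{G_i}\psi=B_i\psi$ hold near the origin, and hence on the connected set $\mathbb B^0$. ∎
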